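# Improving on the oracle combination of trial-only and external control estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Karlsson et al. (2024) use external controls in a randomized trial by combining the trial-only estimator with an estimator whose outcome model is fitted to the pooled controls. Their benchmark is the combination with the oracle weight. We ask how many times the oracle's reduction in mean squared error a feasible estimator can guarantee, simultaneously for all discrepancies between the sources. We assume linear working models and a normal linear model in the trial, leave the external outcomes unrestricted, and target the average effect given the participants' covariates. We bound the factor, at every sample size, by the best constant in a Hardy inequality determined by the design. Under complete randomization, with a fixed number $d\ge3$ of continuous covariates and a correct logistic model for trial participation, we construct an estimator that attains the bound asymptotically. If the sources have different covariate distributions, the factor grows at least as fast as the square root of the trial size, and we identify the limiting constant. In large trials, one estimator then has smaller mean squared error than every fixed-weight combination, for all parameter values and all external data sets. If the covariate distributions agree, the factor stays bounded.

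## 1. Introduction

External controls can make a randomized trial more precise, at the risk of bias when they differ from the trial's own controls (Pocock, 1976). Karlsson et al. (2024) limit this risk by using external data only to fit the outcome model in an augmented inverse probability weighting estimator. They fit that model to the pooled controls, weighted by the probability of trial participation, and combine the resulting estimator linearly with the trial-only estimator. Their Theorem 2 shows that an estimated weight performs asymptotically like the oracle weight, and hence at least as well as either component.

That theorem assumes that the two fitted outcome models have different limits. With a correct outcome model and exchangeable sources the limits coincide, and first-order theory does not distinguish the estimators. It is then natural to ask whether any estimator matches the better component, or the oracle combination, in exact mean squared error.

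Earlier work does not settle this question. Shan et al. (2026) obtain asymptotic dominance over a trial-only estimator. When the data are reduced to one unbiased and one possibly biased normal estimate, the unbiased estimate is admissible, so every gain is paid for at some bias (Efron and Morris, 1971; Bickel, 1983). Adaptive methods accordingly minimize the loss relative to an oracle (Armstrong et al., 2024; Yao and Yin, 2026). Exact dominance over *least squares* is known for prediction loss (Chen et al., 2015), and for a single coefficient when the risk is averaged over normal covariates (Brown, 1990; Spiess, 2017). The last two papers are closest to ours, and we use their idea that a random design turns a scalar problem into a multivariate one. To our knowledge, no earlier result dominates the oracle combination or determines how far it can be exceeded.

Here, we find the largest multiple of the oracle's gain that can be guaranteed uniformly, for normal linear trial outcomes and the average effect given covariates. Theorem 1 bounds this factor for all estimators, and Theorem 2 gives a construction. Theorem 3 shows that the two agree in large completely randomized trials with at least three continuous covariates and a correct participation model. Under covariate shift the factor is at least of order $\sqrt m$, where $m$ is the number of concurrent controls. Theorem 4 shows that the new estimator keeps the first-order behavior of the trial-only estimator when the outcome model is wrong.

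## 2. Study design, outcome model, and estimand

**Data and notation:** There are $n_1$ trial participants and $n_0$ external controls. Individual $i$ has covariates $x_i\in\mathbb R^d$ and outcome $Y_i$, and we put $u_i=(1,x_i^\top)^\top$. We condition on all covariates. Let $A$ be the vector of treatment assignments and $\mathbb E_A$ the average over its distribution. Let $I_0$ index the concurrent controls and $I_E$ the external controls. The averages of $u_i$ over the trial and over $I_0$ are $\bar u$ and $\bar u_0$.

**Conditions:** The finite-sample results use three conditions.

*Condition 1:* The distribution of $A$ is known. There are always $m$ concurrent controls, with $m\ge2d+3$ and $n_1-m\ge d+2$, and each participant is a control with probability $m/n_1$. The $u_i$ span $\mathbb R^{d+1}$ in each arm and among the external controls.

*Condition 2:* Given $A$, the trial outcomes are independent with $Y_i\sim N(u_i^\top\beta_{A_i},\sigma^2)$. The parameters $\beta_0,\beta_1,\sigma$ are unknown.

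*Condition 3:* The external outcomes are independent of the trial data and have finite second moments.

Condition 3 allows nonlinear bias and dependence among external controls. It also allows point masses, so a guarantee under this condition holds for each fixed external data set.

**Estimand:** The target is $\tau=\bar u^\top(\beta_1-\beta_0)$, the average treatment effect given the participants' covariates. It equals the population average effect when the covariates do not modify the effect.

## 3. The combined estimator and its oracle weight

### 3.1 Component estimators

Let $\widehat\beta_0$ and $\widehat\beta_1$ be the least squares fits in the two arms. With linear working models, the trial-only estimator of Karlsson et al. (2024) is $\widehat\tau(\widehat g)=\bar u^\top(\widehat\beta_1-\widehat\beta_0)$.

Their optimized randomization-aware estimator $\widehat\tau(\widehat h^*)$ uses the minimizer $\widehat\gamma$ of $\sum_{I_0\cup I_E}w_i(Y_i-u_i^\top\gamma)^2$, where $w_i$ is an estimated participation probability. Until Section 5, we allow any nonnegative weights that depend only on covariates and assignments and are positive on $I_E$. With $D=\bar u-\bar u_0$, the combined estimator is
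$$
\widehat\tau(\lambda)=\widehat\tau(\widehat g)+\lambda W,\qquad W=\widehat\tau(\widehat h^*)-\widehat\tau(\widehat g)=D^\top(\widehat\beta_0-\widehat\gamma).
$$

The following quantities do not involve outcomes:
$$
V=\Big(\frac1m\sum_{I_0}u_iu_i^\top\Big)^{-1},\qquad G_E=\frac1m\sum_{I_E}w_iu_iu_i^\top,\qquad G=\frac1m\sum_{I_0\cup I_E}w_iu_iu_i^\top,
$$
$$
v=V\bar u,\qquad B=G_EG^{-1},\qquad c=BD,
$$
$$
\alpha=\mathbb E_A[c^\top v],\qquad C=\mathbb E_A[cc^\top],\qquad \rho=\mathbb E_A[c^\top Vc].
$$
We exclude the trivial case in which $D$ is always zero.

The external outcomes enter $W$ only through $\omega=m^{-1}D^\top G^{-1}\sum_{I_E}w_iu_iY_i$. We summarize them by $\beta^\dagger=C^+\mathbb E_A[c\,\omega]$, where $C^+$ is the Moore–Penrose inverse. This vector does not depend on the realized assignment.

### 3.2 The improvement factor

Define the *gain* of an estimator $T$ by
$$
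\Delta(T)=\frac m{\sigma^2}\Big(\mathbb E[\{\widehat\tau(\widehat g)-\tau\}^2]-\mathbb E[(T-\tau)^2]\Big),
$$
where expectations are over assignments and outcomes. Put $\Omega=m\,\mathbb E[W^2]/\sigma^2$. The oracle's gain has a closed form (see Supplementary Material A.1 for the proof).

**Lemma 1.** *Under conditions 1 through 3,*
$$
\Delta^{\rm or}:=\max_{\lambda\in\mathbb R}\Delta\{\widehat\tau(\lambda)\}=\frac{\alpha^2}{\Omega},\qquad
\Omega\ge\rho+\frac m{\sigma^2}\,\mathbb E[(\beta_0-\beta^\dagger)^\top C(\beta_0-\beta^\dagger)].
$$

The maximizing weight depends on the unknown parameters and on the external outcome distribution.

The *improvement factor* $\Lambda^*$ is the supremum of all $\Lambda\ge0$ for which a single estimator $T$ satisfies
$$
\Delta(T)\ge\Lambda\,\Delta^{\rm or}\quad\text{for all }\beta_0,\beta_1,\sigma\text{ and all external outcome distributions.}\tag{1}
$$
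Thus $\Lambda^*=\infty$ if $\alpha=0$. An estimator satisfying (1) with $\Lambda\ge1$ is at least as accurate as both components and every fixed-weight combination of them.

## 4. A bound and a construction

### 4.1 A bound for all estimators

Let $r$ be the rank of $C$, and write $C=P^\top P$ with $P$ of size $r\times(d+1)$. Define
$$
M=P\,\mathbb E_A[vv^\top]P^\top,\qquad
H(M)=\inf_{0\ne f\in C_c^\infty(\mathbb R^r)}\frac{\int\nabla f^\top M\nabla f\,dy}{\int f^2/|y|^2\,dy}.
$$
The function $H$ is monotone and homogeneous of degree one, and it depends only on the eigenvalues of $M$. It is zero for $r\le2$, because the denominator can be infinite. For $r\ge3$, Hardy's inequality with its sharp constant states that $H(I)=(r-2)^2/4$.

The next result is a lower bound on the risk of every estimator (see Supplementary Material A.2 for the proof).

**Theorem 1.** *Under conditions 1 through 3, if $\alpha\ne0$, then*
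$$
\Lambda^*\le 4H(M)/\alpha^2 .
$$
*The bound holds even if $\sigma$ is known and (1) is required for only one external outcome distribution.*

With a single covariate, therefore, no positive fraction of a nonzero oracle gain can be guaranteed.

### 4.2 An estimator that approaches the bound

The construction uses the link between risk improvement and differential inequalities (Brown, 1971, 1988; Stein, 1981). It needs the following vector field (see Supplementary Material A.3 for its definition and the proof).

**Lemma 2.** *Let $M$ be positive definite with eigenvalues $\mu_1\ge\dots\ge\mu_r$, where $r\ge3$. There are smooth maps $\Psi_t:\mathbb R^r\to\mathbb R^r$, $t>0$, bounded and with bounded first derivatives, such that $\Psi_{s^2t}(sy)=\Psi_t(y)/s$ for $s>0$, and*
$$
-2\,\mathrm{div}(M\Psi_t)(y)-\Psi_t(y)^\top M\Psi_t(y)\ge\frac{4H(M)}{|y|^2+rt},\tag{2}
$$
$$
\sup_y\Psi_t(y)^\top M\Psi_t(y)\le\frac4t\Big(\frac{\mu_1}L+L\sum_{j\ge2}\mu_j\Big)\qquad\text{for every }L\ge1.\tag{3}
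$$

The covariance of $\widehat\beta_0$ varies with the assignment, and we equalize it using residuals. Fix a positive definite matrix $\bar V$ and a number $t>0$. Put
$$
\mathcal A=\{V\preceq\bar V\},\qquad M_{\mathcal A}=P\,\mathbb E_A[\mathbf 1_{\mathcal A}vv^\top]P^\top .
$$

Express the control-arm residuals in an orthonormal basis of the residual space, chosen without reference to outcomes. Let $\zeta$ be $m^{-1/2}$ times the first $d+1$ coordinates. Let $s_0^2$ be the sum of squares of the other $N=m-2d-2$ coordinates, divided by $m(N+2)$. Let $s_1^2$ be the residual mean square of the treated arm, divided by $m$.

With $\Psi$ taken from Lemma 2 for the matrix $M_{\mathcal A}$, define on $\mathcal A$
$$
Z=P\{\widehat\beta_0-\beta^\dagger+(\bar V-V)^{1/2}\zeta\},\qquad
\widetilde\tau=\widehat\tau(\widehat g)-s_0^2\,(Pv)^\top\Psi_{ts_1^2}(Z).
$$
Outside $\mathcal A$, set $\widetilde\tau=\widehat\tau(\widehat g)$. This estimator has the following finite-sample guarantee (see Supplementary Material A.4 for the proof).

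**Theorem 2.** *Suppose that conditions 1 through 3 hold, $r\ge3$, and $M_{\mathcal A}$ is positive definite. For all $\beta_0,\beta_1,\sigma$ and all external outcome distributions,*
$$
\Delta(\widetilde\tau)\ge\frac{4\widetilde H}{\Omega}>0,\qquad\text{where}\quad
\widetilde H=\frac N{N+2}\min\Big\{1,\frac{\rho}{\mathrm{tr}(C\bar V)+rt}\Big\}H(M_{\mathcal A}).
$$
*In particular, if $\alpha\neq0$, then $\widetilde\tau$ satisfies (1) with $\Lambda=4\widetilde H/\alpha^2$.*

Both $\widetilde H$ and $\alpha$ are determined by the covariates and the design. Whether the guaranteed factor exceeds one can therefore be checked before any outcome is seen.

## 5. The improvement factor in large trials

### 5.1 Rate and limiting constant

We now let $m\to\infty$ under two further conditions.

*Condition 4:* The dimension $d\ge3$ is fixed and randomization is complete. Moreover, $m/n_1\to p\in(0,1)$ and $n_0/m\to\nu\in(0,\infty)$. The trial and external covariates are independent samples from Lebesgue densities $f_1$ and $f_0$ with finite fourth moments.

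*Condition 5:* The participation probability $\eta=f_1/(f_1+\nu f_0)$ equals $\mathrm{expit}(u^\top\phi^*)$. The weights are $w_i=\mathrm{expit}(u_i^\top\widehat\phi)$, where $\widehat\phi$ maximizes the logistic likelihood for participation among controls over a compact convex set with $\phi^*$ in its interior.

Write $\mathbb E_1$ for expectation under $f_1$. The problem is invariant under affine changes of covariates, so we take $\mathbb E_1[x]=0$ and $\mathbb E_1[xx^\top]=I$. With $q=1-\eta$, define
$$
b=\mathbb E_1[qx],\qquad F=\mathbb E_1[qxx^\top],\qquad \ell(x)=\mathbb E_1[q]+b^\top x,\qquad a=\mathbb E_1[(\eta q+\ell)|x|^2].
$$
The number $a$ is positive if, for example, $f_1$ is symmetric about its mean.

If $f_0\ne f_1$, then $q$ is a strictly decreasing function of a nonzero linear form in $x$, so $b\ne0$. In that case, let $\kappa=(\kappa_2,\dots,\kappa_d)$ list the positive eigenvalues of $F(I-bb^\top/|b|^2)F$ in decreasing order. Define
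$$
K(\kappa)=\inf_{f\in C_c^\infty(\mathbb R^d)}\frac{\frac12\int_{\mathbb R^d}\{(\partial_1f)^2+\sum_{j=2}^d\kappa_j(\partial_jf)^2\}}{\int_{\mathbb R^{d-1}}f(0,z)^2/|z|\,dz}.
$$
This function is monotone, and rescaling the first coordinate shows that it is homogeneous of degree $1/2$.

Kato's inequality states that the Dirichlet integral of $f$ over a half-space in $\mathbb R^d$, $d\ge3$, is at least $K_d\int f(0,z)^2/|z|\,dz$. Its sharp constant is
$$
K_d=2\,\Gamma(d/4)^2\big/\,\Gamma\{(d-2)/4\}^2
$$
(Herbst, 1977; Dávila et al., 2008). By reflection, $K(1,\dots,1)=K_d$. Hence $K_d\sqrt{\kappa_d}\le K(\kappa)\le K_d\sqrt{\kappa_2}$.

From now on, we take $\bar V=(1+m^{-1/4})(\mathbb E_A[V^{-1}])^{-1}$ and $t=m^{-5/4}$. Our main result follows (see Supplementary Material A.5–A.7 for the proof).

**Theorem 3.** *Under conditions 1 through 5, for almost every sequence of covariates, $\widetilde\tau$ is defined for all large $m$ and $\widetilde H/H(M)\to1$. Thus $\widetilde\tau$ asymptotically attains the bound of Theorem 1. In addition:*

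*(a) If $f_0\ne f_1$, then for almost every sequence of covariates,*
$$
\frac{\Lambda^*}{\sqrt m}\longrightarrow\frac{8\,|b|\,K(\kappa)}{\pi a^2\sqrt{1-p}}>0,\tag{4}
$$
*where the limit is infinite if $a=0$. For all $m$ beyond a threshold that depends only on the covariates and the design,*
$$
\mathbb E[(\widetilde\tau-\tau)^2]<\min_{\lambda\in\mathbb R}\mathbb E[\{\widehat\tau(\lambda)-\tau\}^2]
$$
*for all $\beta_0,\beta_1,\sigma$ and all external outcome distributions.*

*(b) If $f_0=f_1$, then $\Lambda^*$ is bounded in probability over the sampling of covariates.*

*(c) If condition 5 is replaced by $w_i=\mathbf 1(i\in I_E)$, so that the outcome model is fitted to the external controls alone, then $\Lambda^*\to(1-2/d)^2$ almost surely, whether or not $f_0=f_1$.*

When $f_1$ is normal, $q$ depends on $x$ only through $b^\top x$, and every $\kappa_j$ equals $(\mathbb E_1[q])^2$. The limit in (4) is then
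$$
\frac{16}{\pi}\cdot\frac{\Gamma(d/4)^2}{\Gamma\{(d-2)/4\}^2}\cdot\frac{|b|\,\mathbb E_1[q]}{a^2\sqrt{1-p}} .
$$

Part (c) recovers the familiar shortfall of James–Stein shrinkage relative to an oracle linear rule. Informally, part (a) differs because the pooled fit has one intercept for both sources. Under covariate shift, a difference in outcome level leaks into the fitted slopes. For given slopes, the oracle therefore gains appreciably only over a range of levels a few standard errors wide.

Within that range, it pays to borrow the level as well as the slopes. For limited translation rules, a risk increase of order $\epsilon$ at large biases buys a gain of order $\sqrt\epsilon$ at small ones (Efron and Morris, 1971; Bickel, 1983). Here the slopes supply a saving of order $1/m$ that covers the increase.

### 5.2 Behavior when the outcome model is wrong

The correction in $\widetilde\tau$ is small whatever the external outcomes (see Supplementary Material A.8 for the proof).

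**Theorem 4.** *Suppose that conditions 1, 4, and 5 hold, and that $ms_0^2$ and $1/(ms_1^2)$ are bounded in probability. With no other assumption on the outcomes, $\widetilde\tau-\widehat\tau(\widehat g)=O_p(m^{-5/8})$.*

Any root-$m$ limit distribution of the trial-only estimator, whether centered at $\tau$ or at the population effect, is therefore shared by $\widetilde\tau$.

## 6. Discussion

Under the conditions of Theorem 3(a), the guarantee of being no less efficient than either component can be made exact in large trials. Indeed, the gain of the best fixed combination can be multiplied by a factor of order $\sqrt m$ at every discrepancy, and the constant in (4) cannot be increased. Parts (b) and (c) show that this room for improvement comes from pooling under covariate shift.

The gains are of higher order. Suppose the external outcomes follow the same model as the concurrent controls. Then $\Omega$ is of order $1/m$, so the oracle's gain is $O(m^{-1})$, while that of $\widetilde\tau$ is at least of order $m^{-1/2}$ in case (a).

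The constant in (4) can also be small. For four normal covariates, equal arms, $n_0=m$, and a mean shift of one standard deviation, it is roughly $0.03$. The leading term then passes one only when $m$ approaches a thousand. Theorems 1 and 2 apply to smaller trials, but we have not evaluated them numerically.

Our exact comparisons require condition 2 and concern the effect given covariates. The benchmark weight may depend on the true parameters and the external data, but not on the trial data. We therefore make no claim of pointwise dominance over the plug-in weight of Karlsson et al. (2024), although Theorem 1 applies to that estimator too. The growth of $\Lambda^*$ for $d=2$ is not determined here.

---

# Supplementary Material

## A. Proofs

In A.1, A.2, and A.4 we rescale the outcomes so that $\sigma^2=m$. This is harmless because $\widehat\tau(\lambda)$ and $\widetilde\tau$ are scale equivariant, and Theorem 1 concerns a fixed $\sigma$.

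Put $\xi_j=\widehat\beta_j-\beta_j$. Given $A$ and the external outcomes, $\xi_0$, $\xi_1$, and the two residual vectors are independent centered normal vectors, and $\xi_0$ has covariance $V$. Also,
$$
\widehat\tau(\widehat g)-\tau=\bar u^\top\xi_1-\bar u^\top\xi_0 .
$$

### A.1 Proof of Lemma 1

For $i\in I_0$, substitute $Y_i=u_i^\top\widehat\beta_0+\widehat\varepsilon_i$ in the normal equations for $\widehat\gamma$. This gives
$$
W=c^\top\widehat\beta_0-\omega-R,\qquad R=m^{-1}D^\top G^{-1}\sum_{I_0}w_iu_i\widehat\varepsilon_i .\tag{A.1}
$$
By the independence just noted, $\mathbb E[W\bar u^\top\xi_1]=0$ and $\mathbb E[W\bar u^\top\xi_0]=\mathbb E_A[c^\top V\bar u]=\alpha$. Hence $\Delta\{\widehat\tau(\lambda)\}=2\lambda\alpha-\lambda^2\Omega$, whose maximum is $\alpha^2/\Omega$.

Next, (A.1) gives $\Omega=\mathbb E[(c^\top\beta_0-\omega)^2]+\rho+\mathbb E[R^2]$. For fixed external outcomes, $\beta^\dagger$ minimizes $\beta\mapsto\mathbb E_A[(c^\top\beta-\omega)^2]$. Therefore
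$$
\mathbb E_A[(c^\top\beta_0-\omega)^2]\ge(\beta_0-\beta^\dagger)^\top C(\beta_0-\beta^\dagger),
$$
which proves the inequality. $\square$

### A.2 Proof of Theorem 1

The argument is of van Trees type (Gill and Levit, 1995). Fix the external outcome distribution, and suppose that $T$ satisfies (1) for all $\beta_0,\beta_1$.

Take $f\in C_c^\infty(\mathbb R^r)$ with $\int f^2=1$. If $r\le d$, complete $P$ to an invertible matrix by adding rows $P'$. Use a prior under which $P\beta_0/L$ has density $f^2$, while $P'\beta_0$ and $\beta_1$ are $N(0,L_1^2I)$, all three being independent. Let $\Pi$ be the prior density of $\beta_0$.

The posterior mean minimizes the Bayes risk. So the prior average of $\Delta(T)$ is at most
$$
\mathbb E\big[\{\mathbb E(\bar u^\top\xi_1-\bar u^\top\xi_0\mid\text{data})\}^2\big].
$$
The gradient of the posterior density of $\beta_0$ integrates to zero, so $\mathbb E(V^{-1}\xi_0+\nabla\log\Pi\mid\text{data})=0$. Multiplying by $v^\top$ yields
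$$
\mathbb E(\bar u^\top\xi_0\mid\text{data})=-\mathbb E(v^\top\nabla\log\Pi\mid\text{data}).
$$
The analogous identity holds in the treated arm.

The scores of the three prior components are centered, mutually independent, and independent of $A$. By Jensen's inequality, the prior average of $\Delta(T)$ is at most
$$
4L^{-2}\int\nabla f^\top M\nabla f+O(L_1^{-2}).
$$

By (A.1), the distribution of $W-c^\top\beta_0$ does not depend on $\beta_0$ or $\beta_1$. Thus $\Omega\le(|P\beta_0|+k)^2$ for a finite constant $k$. Apply (1) and Lemma 1, and let $L_1\to\infty$, to obtain
$$
\Lambda\alpha^2\int\frac{f(y)^2}{(|y|+k/L)^2}\,dy\le4\int\nabla f^\top M\nabla f .
$$
Let $L\to\infty$, using monotone convergence, and take the infimum over $f$. $\square$

### A.3 Proof of Lemma 2

We use the standard reduction of a Hardy inequality with homogeneous weight to an eigenvalue problem on the sphere (see Hoffmann-Ostenhof and Laptev, 2015). Put $z=M^{-1/2}y$, so that $|y|^2=z^\top Mz$.

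Let $\nabla_S^2$ be the Laplacian on the unit sphere. Consider the problem
$$
\{-\nabla_S^2+(r-2)^2/4\}\varphi(z)=H'\,\varphi(z)/(z^\top Mz),\qquad|z|=1 .
$$
Its weight is smooth and positive, so the smallest eigenvalue $H'$ has a smooth positive eigenfunction $\varphi$. The function $U(z)=|z|^{-(r-2)/2}\varphi(z/|z|)$ then satisfies $-\nabla_z^2U=H'U/(z^\top Mz)$ for $z\ne0$.

For nonzero $\chi\in C_c^\infty(\mathbb R)$, put $\chi_L=\chi(L^{-1}\log|z|)$ and $f=U\chi_L$. Integration by parts gives
$$
\int|\nabla_zf|^2dz=H'\int\frac{f^2}{z^\top Mz}\,dz+\int U^2|\nabla_z\chi_L|^2dz .
$$
The two integrals on the right are proportional to $L$ and $1/L$, respectively. Letting $L\to\infty$ shows that $H(M)\le H'$.

Set $\Psi=2\nabla_y\log U$. It is smooth away from the origin and homogeneous of degree $-1$, and
$$
-2\,\mathrm{div}(M\Psi)-\Psi^\top M\Psi=-4\nabla_z^2U/U\ge4H(M)/|y|^2.\tag{A.2}
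$$
Because $r\ge3$, both $|\Psi|^2$ and the first derivatives of $\Psi$ are locally integrable, and these derivatives are also the weak derivatives.

Define $\Psi_t(y)=\mathbb E[\Psi(y+\sqrt t\,\Xi)]$ with $\Xi\sim N(0,I_r)$. Smoothness, boundedness, and the scaling property follow from this definition. Now average (A.2) over $y+\sqrt t\,\Xi$. Jensen's inequality, applied to the quadratic form on the left and to the reciprocal on the right, gives (2).

For (3), work in an eigenbasis of $M$. Let $\Pi$ be the normal density with mean $y$ and covariance $t\,\mathrm{diag}(L^2,1,\dots,1)$, and put $j_0=\int\Psi^\top M\Psi\,\Pi$. By (A.2), integration by parts, and the Cauchy–Schwarz inequality,
$$
j_0\le2\int\Psi^\top M\nabla\Pi\le2\,j_0^{1/2}\Big\{\frac1t\Big(\frac{\mu_1}{L^2}+\sum_{j\ge2}\mu_j\Big)\Big\}^{1/2}.
$$
The $N(y,tI)$ density is at most $L\Pi$. Jensen's inequality therefore gives $\Psi_t(y)^\top M\Psi_t(y)\le Lj_0$, and (3) follows. $\square$

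### A.4 Proof of Theorem 2

Condition on the external outcomes and put $\theta=\beta_0-\beta^\dagger$. Given any assignment in $\mathcal A$,
$$
Z\sim N(P\theta,P\bar VP^\top),\qquad\mathrm{Cov}(Z,\bar u^\top\xi_0)=Pv .
$$
The variables $s_0$, $s_1$, and $\xi_1$ are independent of one another and of $(Z,\xi_0)$. The joint distribution of $(Z,s_0,s_1)$ is the same for all assignments in $\mathcal A$. Since $(N+2)s_0^2\sim\chi^2_N$, we have $\mathbb E[s_0^2]=\mathbb E[s_0^4]=N/(N+2)$.

Write $\Psi_*=\Psi_{ts_1^2}$. By Stein's identity, the conditional gain given an assignment in $\mathcal A$ is
$$
\frac N{N+2}\,\mathbb E\Big[-2(Pv)^\top\nabla\Psi_*(Z)(Pv)-\{(Pv)^\top\Psi_*(Z)\}^2\Big].
$$
This depends on the assignment only through $(Pv)(Pv)^\top$, and it is linear in that matrix. Averaging over assignments replaces the matrix by $M_{\mathcal A}$.

Now apply (2), average over the external outcomes, and use Jensen's inequality with $\mathbb E[s_1^2]=1$:
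$$
\Delta(\widetilde\tau)\ge\frac N{N+2}\cdot\frac{4H(M_{\mathcal A})}{\mathbb E[\theta^\top C\theta]+\mathrm{tr}(C\bar V)+rt}.
$$
By Lemma 1, the denominator is at most $\Omega\max[1,\{\mathrm{tr}(C\bar V)+rt\}/\rho]$. Finally, $H(M_{\mathcal A})>0$ by Hardy's inequality. $\square$

### A.5 Limits of the design quantities

Put $\epsilon=(n_1-m)/\{m(n_1-1)\}$, so that $\epsilon\sim(1-p)/m$. Let $\mathbf e=(1,0,\dots,0)^\top$ and $E=\mathrm{diag}(1,\sqrt\epsilon I_d)$. Let $J$ be the $(d+1)\times d$ matrix with first row $b^\top$ and remaining rows $F$.

**Lemma A.1.** *Under conditions 1 and 4, for almost every sequence of covariates:*

*(i) Both $E^{-1}\mathbb E_A[vv^\top]E^{-1}$ and $E^{-1}\mathbb E_A[\mathbf 1_{\mathcal A}vv^\top]E^{-1}$ converge to $I$.*

*(ii) If condition 5 also holds, then $C/\epsilon\to JJ^\top$, and both $\rho/\epsilon$ and $\mathrm{tr}(C\bar V)/\epsilon$ converge to $\mathrm{tr}(JJ^\top)>0$.*

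*(iii) If condition 5 also holds, then $\alpha/\epsilon\to a$.*

**Proof.** Probabilities and $L^k$ norms refer to the randomization unless stated otherwise. For a function $h$ of the covariates, let $\delta[h]$ be its mean over $I_0$ minus its mean over the trial. Then $D=(0,D_x^\top)^\top$ with $D_x=-\delta[x]$.

Under complete randomization, $\delta[h]$ is centered, and $\mathbb E_A[\delta[h]\delta[h']]$ is $\epsilon$ times the empirical covariance of $h$ and $h'$ in the trial. Convex moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). If $h$ has empirical variance $s^2$, its empirical fourth central moment is at most $n_1s^4$. Hence
$$
\mathbb E_A[\delta[h]^4]\le m^{-4}(mn_1+3m^2)s^4=O(\epsilon^2s^4).\tag{A.3}
$$

*(i)* Because $f_1$ is a density, there is $k>0$ such that every set $\{x:|z^\top u|\le k\}$ with $|z|=1$ has $f_1$-probability at most $p/4$. These sets form a Vapnik–Chervonenkis class, so eventually each contains fewer than $m/2$ trial participants. It follows that $V\preceq(2/k^2)I$ for every assignment.

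By (A.3), $V\to I$ in probability and $\Pr(\mathcal A)\to1$. Also $\bar V\to I$.

Since $V\bar u_0=\mathbf e$, we have $v=\mathbf e+VD$. Thus $E^{-1}v$ is bounded in $L^4$ and differs from $(1,D_x^\top/\sqrt\epsilon)^\top$ by $o_p(1)$. The second moment matrix of the latter vector tends to $I$, which proves (i).

*(ii)* Let $l(\phi)$ be the logistic log-likelihood divided by $m$, and let $\bar\phi$ maximize $\mathbb E_A[l(\phi)]$ over the parameter set. By the uniform law of large numbers, $\bar\phi\to\phi^*$, so $\bar\phi$ is eventually an interior point.

The external terms alone make $l$ strongly concave on the parameter set, uniformly in $A$ for large $m$. Consequently $|\widehat\phi-\bar\phi|$ is at most a constant times
$$
|\nabla l(\bar\phi)|=\big|\delta[\{1-\mathrm{expit}(u^\top\bar\phi)\}u]\big|,
$$
which is $O(\sqrt\epsilon)$ in $L^4$ by (A.3).

The matrices $G_E$ and $G$ are bounded, bounded below, and Lipschitz in $\phi$, all uniformly in $A$. Let $\bar B$ be $G_E(\mathbb E_A[G])^{-1}$ computed with the coefficient fixed at $\bar\phi$. Then $B$ is bounded, and
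$$
B-\bar B=O(\sqrt\epsilon)\quad\text{in }L^4.\tag{A.4}
$$

The identity $\nu f_0\eta=f_1q$ shows that, for polynomials $h$ of degree at most three and their bounded multiples,
$$
\frac1m\sum_{I_E}\eta h\to\mathbb E_1[qh],\qquad\frac1m\sum_{I_0\cup I_E}\eta h\to\mathbb E_1[h]\quad\text{in probability}.\tag{A.5}
$$
Hence $G\to I$ in probability and $\bar B\to B_\infty=\mathbb E_1[quu^\top]$. The last $d$ columns of $B_\infty$ form $J$. So $c/\sqrt\epsilon$ is bounded in $L^4$ and differs from $JD_x/\sqrt\epsilon$ by $o_p(1)$. This proves (ii).

*(iii)* Because $\mathbb E_A[D]=0$,
$$
\alpha=\mathbb E_A[c^\top VD]+\mathbb E_A[\mathbf e^\top(B-\bar B)D].\tag{A.6}
$$
The first term is $\epsilon\,\mathrm{tr}F+o(\epsilon)=\epsilon\,\mathbb E_1[q|x|^2]+o(\epsilon)$.

For the second term, (A.5) shows that the logistic information matrix converges to $B_\infty$. Thus $\widehat\phi-\bar\phi=\psi+o_p(\sqrt\epsilon)$, where $\psi=B_\infty^{-1}\delta[qu]$. The derivative of $\eta$ with respect to $\phi$ is $\eta qu$. Taylor expansion of $G_EG^{-1}$, together with (A.5), gives
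$$
B-\bar B=\mathbb E_1[q^2(u^\top\psi)uu^\top]-B_\infty\big\{\delta[\eta uu^\top]+\mathbb E_1[q(u^\top\psi)uu^\top]\big\}+o_p(\sqrt\epsilon),
$$
where $\psi$ is held fixed inside $\mathbb E_1$. By (A.3) and (A.4), the remainder is also $O(\sqrt\epsilon)$ in $L^4$. It is therefore $o(\sqrt\epsilon)$ in $L^2$ and contributes $o(\epsilon)$ to (A.6).

Now $\mathbf e^\top B_\infty u=\ell(x)$, and
$$
\epsilon^{-1}\mathbb E_A[\psi D_x^\top]\to-B_\infty^{-1}\mathbb E_1[qux^\top]=-(0,I_d)^\top.
$$
After division by $\epsilon$, the three terms of the expansion contribute
$$
-\mathbb E_1[q^2|x|^2],\qquad\mathbb E_1[\eta\ell|x|^2],\qquad\mathbb E_1[q\ell|x|^2]
$$
in the limit. Adding the first term of (A.6) gives $\alpha/\epsilon\to\mathbb E_1[(q-q^2+\ell)|x|^2]=a$. $\square$

### A.6 The Hardy constant with one dominant eigenvalue

**Lemma A.2.** *Let $d\ge3$, $r\in\{d,d+1\}$, and $\epsilon\to0$. Suppose that the eigenvalues of $M$ satisfy $\mu_1/\epsilon\to|b|^2>0$ and $\mu_j/\epsilon^2\to\kappa_j>0$ for $2\le j\le d$. When $r=d+1$, suppose also that $\mu_{d+1}/\epsilon^2\to0$. Then*
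$$
H(M)/\epsilon^{3/2}\to(2/\pi)\,|b|\,K(\kappa).
$$

**Proof.** Diagonalize $M$. Write $s$ for the first coordinate and $z$ for coordinates $2,\dots,d$.

*Lower bound.* First let $r=d$, and put $\mathcal E=\int\nabla f^\top M\nabla f$. Rescaling $s$ in the definition of $K$ gives
$$
\mathcal E\ge2\sqrt{\mu_1}\,K(\mu_2,\dots,\mu_d)\int f(0,z)^2/|z|\,dz .
$$
Split $f(s,z)$ into $f(0,z)$ and $f(s,z)-f(0,z)$. For the first part, use $\int ds/(s^2+|z|^2)=\pi/|z|$. For the second, use the one-dimensional Hardy inequality
$$
\int\{f(s,z)-f(0,z)\}^2s^{-2}ds\le4\int(\partial_sf)^2ds .
$$
The triangle inequality in $L^2(|y|^{-2}dy)$ then yields
$$
\Big(\int\frac{f^2}{|y|^2}\Big)^{1/2}\le\mathcal E^{1/2}\Big[\Big\{\frac2\pi\sqrt{\mu_1}\,K(\mu_2,\dots,\mu_d)\Big\}^{-1/2}+\frac2{\sqrt{\mu_1}}\Big].
$$

For $r=d+1$, apply the squared inequality with the last coordinate fixed and integrate. Including that coordinate only increases $|y|$ and the energy, so the same inequality holds.

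Monotonicity and homogeneity give $K(\mu_2,\dots,\mu_d)/\epsilon\to K(\kappa)$. The first term in the brackets is thus of order $\epsilon^{-3/4}$, and the second is of order $\epsilon^{-1/2}$. The lower bound follows.

*Upper bound.* Fix $f_*\in C_c^\infty(\mathbb R^d)$, and fix $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi^2=1$. Choose $k\to0$ with $\mu_{d+1}/(k\epsilon)^2\to0$, and set
$$
f(y)=f_*(\epsilon s/\sqrt{\mu_1},z)\;k^{-1/2}\chi(y_{d+1}/k).
$$
The factor involving $k$ is omitted when $r=d$. A change of variables gives
$$
\int\nabla f^\top M\nabla f=\epsilon\sqrt{\mu_1}\Big[\int\Big\{(\partial_1f_*)^2+\sum_{j=2}^d\kappa_j(\partial_jf_*)^2\Big\}+o(1)\Big].
$$
Since $\epsilon/\sqrt{\mu_1}\to0$, Fatou's lemma gives $\liminf\int f^2/|y|^2\ge\pi\int f_*(0,z)^2/|z|\,dz$. Taking the infimum over $f_*$ completes the proof. $\square$

### A.7 Proof of Theorem 3

The matrix $F$ is positive definite, so $J$ has rank $d$. By Lemma A.1, eventually $r\in\{d,d+1\}$ and $M_{\mathcal A}$ is positive definite.

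By part (i) of that lemma, both $M$ and $M_{\mathcal A}$ lie between $(1-o(1))PE^2P^\top$ and $(1+o(1))PE^2P^\top$. Hence $H(M_{\mathcal A})/H(M)\to1$. Part (ii) and $t=o(\epsilon)$ then give $\widetilde H/H(M)\to1$. The same comparison shows that the eigenvalues of $M$ agree, up to factors $1+o(1)$, with the nonzero eigenvalues of $ECE$.

*(a)* Partition $C/\epsilon$ into its first diagonal entry $c_{00}$, the rest $c_{x0}$ of its first column, and the remaining block $C_{xx}$. Then $c_{00}\to|b|^2>0$, and
$$
ECE=\mathcal L\begin{pmatrix}\epsilon c_{00}&0\\0&\epsilon^2(C_{xx}-c_{x0}c_{x0}^\top/c_{00})\end{pmatrix}\mathcal L^\top,\qquad
\mathcal L=\begin{pmatrix}1&0\\\sqrt\epsilon\,c_{x0}/c_{00}&I\end{pmatrix}.
$$
The Schur complement converges to $F(I-bb^\top/|b|^2)F$, which has rank $d-1$. Since $\mathcal L\to I$, the Courant–Fischer theorem shows that this congruence changes each eigenvalue by a factor $1+o(1)$.

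Lemma A.2 therefore applies. Both $4H(M)$ and $4\widetilde H$ are asymptotic to $(8/\pi)|b|K(\kappa)\epsilon^{3/2}$. Together with $\alpha/\epsilon\to a$, Theorems 1 and 2 give (4).

Finally, $\alpha^2=O(\epsilon^2)$, so eventually $4\widetilde H>\alpha^2$. This inequality involves only the covariates and the design. It implies $\Delta(\widetilde\tau)\ge4\widetilde H/\Omega>\Delta^{\rm or}$.

*(b)* Here $\eta$ is constant, $b=0$, and $a=d(1-\eta^2)>0$. Over the sampling of covariates, the averages of $u$ and $uu^\top$ in each source are within $O_p(m^{-1/2})$ of their common expectations.

By strong concavity, $\bar\phi$ is then within $O_p(m^{-1/2})$ of the coefficient that gives the constant probability $m/(m+n_0)$. It follows that
$$
\bar B=\frac{n_0}{n_0+m}I+O_p(m^{-1/2}).
$$
Because $\mathbf e^\top D=0$, (A.3) and (A.4) give $\mathbb E_A[(\mathbf e^\top c)^2]=O_p(\epsilon^2)$. Hence $\mathrm{tr}(ECE)=O_p(\epsilon^2)$, and
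$$
H(M)\le\mu_1(r-2)^2/4=O_p(\epsilon^2).
$$
Theorem 1 and $\alpha\sim a\epsilon$ prove the claim.

*(c)* Here $B=I$, $c=D$, and $r=d$. We can take $P=\sqrt\epsilon\,(0,\Sigma^{1/2})$, where $\Sigma\to I$ is the empirical covariance of the trial covariates. Lemma A.1(i) gives $M/\epsilon^2\to I_d$ and $M_{\mathcal A}/\epsilon^2\to I_d$.

Moreover, $\alpha=\rho=\mathbb E_A[D^\top VD]\sim d\epsilon$ and $\mathrm{tr}(C\bar V)\sim d\epsilon$. The bounds in Theorems 1 and 2 therefore both converge to $4H(I_d)/d^2=(1-2/d)^2$. $\square$

### A.8 Proof of Theorem 4

Lemma A.1 involves no outcomes. It shows that $\|P\|^2=O(\epsilon)$ and that eventually $M_{\mathcal A}\preceq2PE^2P^\top$. The latter matrix is the sum of a rank-one matrix of norm $O(\epsilon)$ and a matrix of norm $O(\epsilon^2)$. So the largest eigenvalue of $M_{\mathcal A}$ is $O(\epsilon)$ and the others are $O(\epsilon^2)$.

Take $L=\epsilon^{-1/2}$ in (3). With $t=m^{-5/4}$, this gives
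$$
\sup_y\Psi_{ts_1^2}(y)^\top M_{\mathcal A}\Psi_{ts_1^2}(y)=O(m^{-1/4})/s_1^2 .
$$
Also $\mathbb E_A[\mathbf 1_{\mathcal A}(Pv)^\top M_{\mathcal A}^{-1}Pv]=r$. By the Cauchy–Schwarz inequality,
$$
|\widetilde\tau-\widehat\tau(\widehat g)|=O_p(m^{-1/8})\,s_0^2/s_1=O_p(m^{-5/8}).\qquad\square
$$
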